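\documentclass[11pt,reqno]{article}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\D}{\mathbb D}

\begin{document}

\title{Kerov's limit shape theorem for non-Hermitian random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kerov's diagram of a symmetric $N\times N$ matrix is the potential of a signed measure: the eigenvalues of the matrix minus those of its $(N-1)\times(N-1)$ corner. We study this measure for non-Hermitian matrices with i.i.d.\ entries $Z/\sqrt N$, where there is no interlacing. Suppose that $Z$ has mean zero and variance one, and that either $Z$ is real or $\E Z^2=0$. We prove that, on $C^2$ test functions, the measure converges in probability to the uniform measure on the unit circle. No higher moments are assumed. For complex Gaussian entries we also find the fluctuations. Their order is $\sqrt{\log N/N}$, in contrast with the Hermitian order $1/\sqrt N$, and their limit is the Laplacian of a weighted white noise.
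\end{abstract}

\section{Introduction}

Let $\{x_i\}$ be the eigenvalues of a real symmetric matrix, and let $\{y_j\}$ be the eigenvalues of the corner obtained by deleting one row and the matching column. Kerov \cite{Ker,Ker1} encodes these interlacing sequences by the diagram $\sum_i|x-x_i|-\sum_j|x-y_j|$. Bufetov \cite{Buf}, following a theorem of Kerov on random hyperplanes, proved that the rescaled diagram of a Wigner matrix converges to the Vershik--Kerov--Logan--Shepp curve. After two differentiations his theorem gives
\begin{equation}\label{herm}
\sum_{i=1}^N f\Big(\frac{x_i}{\sqrt N}\Big)-\sum_{j=1}^{N-1}f\Big(\frac{y_j}{\sqrt N}\Big)\longrightarrow\int_{-2}^2\frac{f(x)\,dx}{\pi\sqrt{4-x^2}}
\end{equation}
in probability, for smooth compactly supported $f$. The two sums have order $N$, and interlacing is what keeps their difference bounded. We show that a theorem of this kind holds in the complex plane, where interlacing has no meaning.

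Let $Z$ be a random variable such that
\begin{equation}\label{ass}
\E Z=0,\qquad \E|Z|^2=1,\qquad\text{and either $Z$ is real or }\E Z^2=0 .
\end{equation}
Let $A=(Z_{ij}/\sqrt N)_{i,j=1}^N$, where the $Z_{ij}$ are independent copies of $Z$, and let $\hat A$ be its $(N-1)\times(N-1)$ corner. Denote their eigenvalues by $\lambda_i$ and $\hat\lambda_j$, and put
\[
\mathcal D_N(f)=\sum_{i=1}^Nf(\lambda_i)-\sum_{j=1}^{N-1}f(\hat\lambda_j),\qquad R(z)=\frac{\det(z-A)}{\det(z-\hat A)} .
\]
The planar version of Kerov's diagram is the potential $U_N=\log|R|$. We write $\D$ for the open unit disc, $d^2z$ for Lebesgue measure, and $\log_+=\max(\log,0)$.

\begin{theorem}\label{th1}
Assume \eqref{ass}. For every real $f\in C^2(\mathbb C)$,
\[
\lim_{N\to\infty}\mathcal D_N(f)=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta\qquad\text{in probability.}
\]
\end{theorem}

In other words, the planar limit shape is $\log_+|z|$.

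The circular law \cite{TV2} holds under the same two moments, but it describes each sum in $\mathcal D_N(f)$ only up to $o(N)$. Precision of order one is given by the central limit theorems of Rider and Vir\'ag \cite{RiV} for Gaussian entries and of Cipolloni, Erd\H os and Schr\"oder \cite{CES} for entries with high moments. The joint fluctuations of the corners are studied by Cipolloni, Erd\H os and Kolupaiev \cite{CEK}. Results of that kind offer another route to the limit in Theorem \ref{th1} when $Z$ has enough moments. They involve the fourth cumulant of $Z$, which need not exist under \eqref{ass}. Our proof treats the difference directly and uses no local law.

We turn to fluctuations. In the Hermitian case \eqref{herm} they have order $N^{-1/2}$, by a theorem of Erd\H os and Schr\"oder \cite{ES}; see also \cite{Sod,GZ,CE}. In the plane the order is different.

\begin{theorem}\label{th2}
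Let $Z$ be a standard complex Gaussian variable. For every real $f\in C^2(\mathbb C)$,
\[
\sqrt{\frac N{\log N}}\left(\mathcal D_N(f)-\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta\right)
\]
converges in law to a centered Gaussian variable with variance
\[
\frac1{8\pi}\int_\D(1-|z|^2)\,(\Delta f(z))^2\,d^2z .
\]
\end{theorem}

\begin{remark}
Thus $U_N$ fluctuates as a weighted white noise, whereas $\log|\det(z-A)|$ fluctuates as a Gaussian free field \cite{RiV}. The factor $\log N$ comes from the non-orthogonality of approximate eigenvectors; all distances between $N^{-1/2}$ and $1$ contribute to it. We do not prove Theorem \ref{th2} for non-Gaussian entries.
\end{remark}

\begin{remark}
On the way to Theorem \ref{th1} we find the limiting distribution of the values of $1/R(z)$, which is a diagonal entry of the resolvent. For Gaussian matrices this distribution was found by Bousseyroux, Bouchaud and Potters \cite{BBP}. See Section 5.
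\end{remark}

Section 2 contains estimates on small singular values. Theorem \ref{th1} is proved in Section 3 and Theorem \ref{th2} in Section 4. Section 5 relates the results to the circular law and to the Markov--Krein correspondence.

\section{Small singular values}

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix. Inner products are antilinear in the first argument, and $v_S$ is the restriction of a vector $v$ to a set $S$ of coordinates. The event $\mathcal E=\{\|A\|^2\le2N\}$ has probability tending to $1$. We ignore the countably many $z$ which are eigenvalues of one of our matrices with positive probability.

In Sections 2 and 3 we delete the first row and column. Let $x$ and $y$ be the first column and row of $A$ without the entry $A_{11}$. Put
\[
G^z=(z-A)^{-1},\qquad \hat G^z=(z-\hat A)^{-1},\qquad c^z=N^{-1/2}\hat G^zx .
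\]
The Schur complement formula gives
\begin{gather}
R(z)=\frac1{G^z_{11}}=z-A_{11}-\sum_{j\ge2}Z_{1j}c_j^z,\label{schur1}\\
G^z=(0\oplus\hat G^z)+G^z_{11}\binom1{\hat G^zx}\big(1,\ y\hat G^z\big).\label{schur2}
\end{gather}
We shall use the following fact twice. If $\zeta$ is a vector of independent copies of $Z$, then
\begin{equation}\label{ui}
\text{the variables }\|M\zeta\|^2/\|M\|^2\text{ are uniformly integrable}
\end{equation}
over all nonzero deterministic matrices $M$ of all sizes. To see this, split $Z$ into a bounded centered part and a part with small variance.

Let $s_p$ be the $\lceil pN\rceil$-th smallest singular value of $z-A$. The next lemma combines the truncation argument of \cite{TV2} with random rounding, as in \cite{Liv}.

\begin{lemma}\label{spread}
Let $K\ge1$ and $0<p\le1/2$. There is $\delta>0$ such that the following holds for each $|z|\le K$ and all large $N$. On $\mathcal E$, outside an event of probability $e^{-\delta N}$,
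\[
\tfrac18\sqrt p\,\|v_S\|\le\|(z-A)v\|+s_p\|v_{S^c}\|\qquad\text{for all }v\in\mathbb C^N,\ |S|\le\delta N .
\]
\end{lemma}

\begin{proof}
Let $P_S$ project onto the $\lceil pN\rceil$ lowest eigenvectors of $(z-A)1_{S^c}(z-A)^*$. It depends only on the columns outside $S$. By the min-max principle, $\|P_S(z-A)v_{S^c}\|\le s_p\|v_{S^c}\|$. So it suffices to prove $\|P_S(z-A)u\|\ge\sqrt p/8$ for all unit vectors $u$ supported on $S$.

First fix $S$ and $u$, and condition on $P_S$. The vector $\eta=\sqrt NAu$ has i.i.d.\ coordinates with variance $1$. By \eqref{ui} we can choose $M=M(p)$ with two properties: the set $I=\{i:|\eta_i|>M\}$ has at most $pN/4$ elements except with exponentially small probability, and $\operatorname{Var}(\eta_i\mid|\eta_i|\le M)\ge1/2$. Given such a set $I$ and $\eta_I$, the mean square of $\|P_S(\eta-\sqrt Nzu)\|$ is at least $3pN/8$. This norm is a convex $1$-Lipschitz function of independent bounded variables. Talagrand's inequality therefore gives
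\begin{equation}\label{ball}
\Prob\big(\|P_S(z-A)u\|\le\tfrac12\sqrt p\big)\le e^{-c_pN}.
\end{equation}

Now let $u$ be any unit vector supported on $S$. Round its real and imaginary parts to the lattice $hN^{-1/2}\mathbb Z$, independently and without bias. On $\mathcal E$, the result $u'$ satisfies $\|(z-A)(u-u')\|^2\le(K^2+2)h^2$ on average, and hence for some outcome. Choose $h$ so that this bound equals $p/64$. For small $\delta$ we have $1/2\le\|u'\|\le2$, and the number of possible pairs $(S,u')$ is at most $e^{c_pN/2}$. A union bound in \eqref{ball} completes the proof.
\end{proof}

The same proof applies to the transpose of $A$ and to its corners of sizes $N-1$ and $N-2$. So do the proofs of Lemma \ref{tails}(a) and Lemma \ref{flat}.

\begin{lemma}\label{tails}
Fix $K\ge1$. For $|z|\le K$ and $1\le L\le\sqrt N$:

(a) $\Prob(\mathcal E,\ \|G^z\|>LN)\le CL^{-1}$;

(b) $\Prob(\mathcal E,\ |U_N(z)|>\log L)\le C|z|^{-1}L^{-1/2}$.

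\noindent Moreover, the functions $1_{\mathcal E}U_N(z)$ are uniformly integrable with respect to $\Prob\otimes d^2z$ on $\{|z|\le K\}$.
\end{lemma}

\begin{proof}
We follow the distance method of \cite{RV}. Work on the event where Lemma \ref{spread} holds with $p=1/2$ for $A$, $A^T$ and $\hat A$. There $s_{1/2}\le C$. Hence there is $c>0$ such that every unit vector $v$ with $\|(z-A)v\|\le c$ has at least $cN$ coordinates of modulus at least $c/\sqrt N$. For a fixed vector with the latter property, the Kolmogorov--Rogozin inequality, applied to the real or the imaginary part, gives
\begin{equation}\label{rog}
\sup_b\Prob\Big(\Big|\sum_lZ_{jl}v_l-b\Big|\le\varepsilon\Big)\le C(\varepsilon+N^{-1/2}).
\end{equation}

(a) The column $G^ze_j$ is proportional to a unit vector $v$ annihilated by all rows of $z-A$ except the $j$-th, and $\|G^ze_j\|^{-1}=|((z-A)v)_j|$. We can choose $v$ independently of the $j$-th row. By \eqref{rog}, each $j$ belongs to $S=\{j:\|G^ze_j\|\ge L\sqrt N\}$ with probability at most $C/L$. Thus $|S|\le\delta N$ except with probability $C/L$. Applying Lemma \ref{spread} for $A^T$ to each row of $G^z$, we get $\|G^z1_S\|\le C\sqrt N+C\|G^z1_{S^c}\|\le CLN$.

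(b) By \eqref{schur1}, $\E(|R|^2\mid\hat A)\le C+\|\hat G^z\|^2/N^2$. Together with (a) for $\hat A$, this shows that $|R|>L$ has probability at most $CL^{-1/2}$.

For the lower tail, suppose first that $\|c^z\|\ge L^{-1/2}$. Except with probability $CN^{-1/2}$ we have $\|(z-\hat A)c^z\|=\|x\|/\sqrt N\le c\|c^z\|$. Then \eqref{rog} bounds the probability of $|R|\le1/L$ by $CL^{-1/2}$. If instead $\|c^z\|<L^{-1/2}$, then $R-z$ has conditional mean square at most $2/L$. Markov's inequality then gives the claim for $|z|\ge2/L$, and for smaller $|z|$ the claim is trivial.

Finally, by \cite[Theorem 2.1]{TV1} there is $B$ such that $\|G^z\|+\|\hat G^z\|\le N^B$ except with probability $CN^{-10}$. When this bound and $\mathcal E$ hold, $|U_N(z)|\le C\log N$, and this range is controlled by (b). The exceptional set is negligible by the Cauchy--Schwarz inequality, because $\int_{|z|\le K}U_N^2\le CN^3$ on $\mathcal E$.
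\end{proof}

\begin{lemma}\label{flat}
Let $|z|<1$ and $\varepsilon>0$. There are $\delta>0$ and $C$ such that, with probability tending to $1$,
\[
\|(G^zu)_S\|\le C\|u\|+\varepsilon\|G^zu\|\qquad\text{for all }u\in\mathbb C^N,\ |S|\le\delta N .
\]
\end{lemma}

\begin{proof}
The empirical distribution of the singular values of $z-A$ converges to a law $\nu_z$ which satisfies $\int\eta(s^2+\eta^2)^{-1}d\nu_z(s)\to\sqrt{1-|z|^2}$ as $\eta\downarrow0$; see \cite{BC}. Consequently $\nu_z[0,s]\ge c_zs$ for small $s$. So $s_p\le C_zp$ with probability tending to $1$, for each small $p$. Apply Lemma \ref{spread} to $v=G^zu$, with $8C_z\sqrt p\le\varepsilon$.
\end{proof}

Taking $|S|=1$, we see that for $|z|<1$,
\begin{equation}\label{infl}
\max_l|c^z_l|\to0,\qquad N^{-1}\max_l\big(\|e_l^TG^z\|+\|G^ze_l\|\big)\to0\qquad\text{in probability.}
\end{equation}

\section{Proof of Theorem \ref{th1}}

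The main step is the following statement.

\begin{proposition}\label{main}
Let $N$ run through a sequence with $\sum1/N<\infty$. For almost every $(z_1,z_2)\in\D^2$, the pair $(R(z_1),R(z_2))$ converges in law to $(b_1/a_1,\,b_2/a_2)$. Here $(a_1,b_1)$ and $(a_2,b_2)$ are independent circular Gaussian vectors with $\E|a_i|^2=\E|b_i|^2=1$ and $\E b_i\bar a_i=z_i$.
\end{proposition}

We shall show that in any limit both $R$ and $1/R$ are conditionally Gaussian. Only one law is compatible with both descriptions.

Put $\Psi(z)=(G^z_{11},N^{-1/2}G^ze_1)$. This is a rational function of degree at most $N$, and $\Delta\log(1+\|\Psi\|^2)\ge4\|\Psi'\|^2(1+\|\Psi\|^2)^{-2}$ away from its poles. Hence $\int\|\Psi'\|^2(1+\|\Psi\|^2)^{-2}d^2z\le\pi N$. By Lemma \ref{tails} and exchangeability of the indices, $\|\Psi(z)\|$ is tight. Since $\sum1/N<\infty$, for almost every $z$ we get $\|\Psi'(z)\|/N\to0$, that is,
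\begin{equation}\label{square}
N^{-1}\big((G^z)^2\big)_{11}\to0,\qquad N^{-3/2}\|(G^z)^2e_1\|\to0\qquad\text{in probability.}
\end{equation}
Take nonreal $z_1,z_2\in\D$ which satisfy \eqref{square} and $z_2\ne z_1,\bar z_1$. Let $\Lambda=\{z_1,z_2\}$ if $\E Z^2=0$, and $\Lambda=\{z_1,z_2,\bar z_1,\bar z_2\}$ if $Z$ is real. For $z,w\in\Lambda$ put
\[
W^{zw}=\frac{(G^z)^*G^w}N,\qquad Q^{zw}=\langle c^z,c^w\rangle,\qquad t_z=\frac{\|G^z\|}N,\qquad\hat t_z=\frac{\|\hat G^z\|}N .
\]
By exchangeability,
\begin{equation}\label{exch}
\E\big(W^{zz}_{11}\mid t_z\big)=t_z^2,\qquad \E\big(|G^z_{12}|^2\mid t_z\big)\le2t_z^2 .
\end{equation}
Thus, by Lemma \ref{tails}, the variables $R(z)$, $G^z_{ij}$, $W^{zw}_{ij}$, $Q^{zw}$, $t_z$, $\hat t_z$ are tight for fixed $i,j$. Pass to a subsequence along which all of them converge jointly in law. We keep the same letters for the limit, which we call the \emph{limit array}. It is exchangeable in the indices. By \eqref{schur2} it satisfies
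\begin{equation}\label{WQ}
W^{zw}_{11}=Q^{zw}\big/\big(\overline{R(z)}R(w)\big).
\end{equation}

\begin{lemma}\label{inv}
The joint law of the limit arrays $G^z,W^{zw}$ and the numbers $t_z$ is invariant under conjugation by a $2\times2$ unitary matrix acting on the indices $1,2$. In the real case the matrix is required to be orthogonal.
\end{lemma}

\begin{proof}
Split the indices into $\{1,2\}$ and the rest. Let $A_0$ be the $2\times2$ block of $A$, let $B,C$ be the off-diagonal blocks, and let $H^z$ be the resolvent of the large block. Then
\[
G^z=(0\oplus H^z)+\binom I{H^zB}(S^z)^{-1}\big(I,\ CH^z\big),\qquad S^z=z-A_0-CH^zB .
\]
Fix finitely many of the variables in the lemma. They are continuous functions of $(S^z)^{-1}$, of tight variables determined by the large block, and of finitely many entries of
\begin{gather*}
H^zB,\quad CH^z,\quad N^{-1}(H^z)^*H^wB,\quad CH^zB,\quad N^{-2}CH^z(H^z)^*H^zB,\\
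N^{-1}B^*(H^z)^*H^wB,\quad N^{-1}CH^z(H^z)^*C^* .
\end{gather*}
Given the large block, these entries are linear or quadratic forms in the $Z_{ij}$. Their coefficients have tight Euclidean norms. By \eqref{infl} for $H^z$, the maximal influence of one variable tends to zero.

The diagonal parts of the last two forms have coefficients with tight $\ell^1$ norm, so the law of large numbers replaces them by their means. The remaining parts are multilinear. The invariance principle \cite{MOO} says that the limit law of multilinear forms of bounded degree and vanishing influences depends only on the first two moments of the variables. It applies after a truncation of $Z$, which changes these forms little in $L^2$.

So the joint limit law of the forms is the same when the first two rows and columns are Gaussian. The limit of $S^z$ is invertible, since $(S^z)^{-1}$ is tight. Therefore the limit array is also the same. With Gaussian rows and columns the invariance holds for each $N$.
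\end{proof}

\begin{lemma}\label{aver}
Let $\operatorname{av}_j$ denote the limit of $k^{-1}\sum_{j=2}^{k+1}$ as $k\to\infty$. In the limit array, for $z,w,w'\in\Lambda$,
\[
\operatorname{av}_j\overline{G^w_{j1}}\,G^z_{j1}=W^{wz}_{11},\qquad\operatorname{av}_jG^w_{1j}G^z_{j1}=0,\qquad\operatorname{av}_jW^{w'w}_{1j}G^z_{j1}=0 .
\]
The limit $g_z=\operatorname{av}_jG^z_{jj}$ exists, and $\E(|G^z_{11}-g_z|^2;\ t_z<M)<\infty$ for every $M$.
\end{lemma}

\begin{proof}
For finite $N$ each of the three products has the form $Nu_jv_j$, where $\|u\|$ is tight and $v=N^{-1/2}G^ze_1$. By Lemma \ref{flat}, $\max_{|S|\le\delta N}\sum_{j\in S}|u_jv_j|$ tends to zero in probability as $N\to\infty$ and then $\delta\to0$. So we may discard the $\delta N$ largest products, and the remaining ones are bounded in probability. By exchangeability, the mean of $k$ products is close to the mean of all of them when $k$ is large. Up to $o(1)$, the full means are
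\[
W^{wz}_{11},\qquad N^{-1}(G^wG^z)_{11},\qquad N^{-2}\big((G^{w'})^*G^wG^z\big)_{11}.
\]
The last two tend to zero. For $w\ne z$ this follows from $G^wG^z=(G^z-G^w)/(w-z)$, and for $w=z$ from \eqref{square}.

A rotation by $\pi/4$ takes $G^z_{11}-G^z_{22}$ to $G^z_{12}+G^z_{21}$. By Lemma \ref{inv} and \eqref{exch}, the difference $G^z_{11}-G^z_{22}$ is square integrable on $\{t_z<M\}$. The last assertion now follows from de Finetti's theorem.
\end{proof}

\begin{lemma}\label{nondeg}
In the limit array $Q^{zz}>0$ almost surely.
\end{lemma}

\begin{proof}
Let $\pi_0$ be the mass at zero of the limit law of $\hat t_z$. We return to finite $N$. On $\mathcal E$ we have $t_z^2,\hat t_z^2\ge c/N$. So \eqref{schur2} and \eqref{exch} show that both $|t_z-\hat t_z|/\hat t_z^2$ and $|t_z-\hat t_z|/t_z^2$ are tight.

Let $\varepsilon_N\to0$ slowly enough. Then the events $\{t_z\le\varepsilon_N\}$ and $\{\hat t_z\le\varepsilon_N\}$ differ by an event of vanishing probability, and their probabilities tend to $\pi_0$. On them $t_z/\hat t_z\to1$ and $R(z)\to z$ in probability. Given $\hat A$, the ratio $\|c^z\|^2/\hat t_z^2$ has mean $1$ and is uniformly integrable by \eqref{ui}. Using \eqref{exch} and $W^{zz}_{11}\ge\|c^z\|^2/|R(z)|^2$, we obtain
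\[
\pi_0+o(1)=\E\big(W^{zz}_{11}/t_z^2;\ t_z\le\varepsilon_N\big)\ge|z|^{-2}\pi_0-o(1).
\]
Since $|z|<1$, this forces $\pi_0=0$.

As in Lemma \ref{inv}, the limit law of $\|c^z\|^2$ can be computed with a Gaussian $x$. In that case $\Prob(\|c^z\|^2\le\varepsilon\hat t_z^2)\le C\sqrt\varepsilon$, and the lemma follows.
\end{proof}

For a matrix $\Sigma$ indexed by $\Lambda$, let $\mathcal N(\Sigma)$ be the centered Gaussian law with $\E\bar\xi_z\xi_w=\Sigma^{zw}$. It is circular in the complex case, and satisfies $\xi_{\bar z}=\bar\xi_z$ in the real case.

\begin{lemma}\label{two}
In the limit array:

(a) given $(Q,g)$, the vector $(R(z)-z)_{z\in\Lambda}$ has law $\mathcal N(Q)$;

(b) given $(W_{11},g)$, the vector $(1/R(z)-g_z)_{z\in\Lambda}$ has law $\mathcal N(W_{11})$.
\end{lemma}

\begin{proof}
(a) Apply Lindeberg's theorem in \eqref{schur1}, conditionally on $\hat A$ and $x$; this is allowed by \eqref{infl}. It gives the law $\mathcal N(Q)$ conditionally on $Q$ and on all the limits of
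$\hat G^z_{jj}=G^z_{jj}-R(z)G^z_{1j}G^z_{j1}$. By Lemma \ref{aver}, the average of these limits is $g_z$.

(b) We use Stein's method with infinitesimal rotations, as in \cite{Mec}. Let $F$ be a smooth compactly supported function of the variables $G^w_{11}$, $W^{w'w}_{11}$, $g_w$, $t_w$. Conjugate by $\exp(\varepsilon e_2e_1^T-\bar\varepsilon e_1e_2^T)$, with $\varepsilon$ real in the real case. This fixes $g$ and $t$. For each of the arrays $M=G^w,W^{w'w}$, the first order changes are
\[
dM_{11}=\varepsilon M_{12}+\bar\varepsilon M_{21},\qquad dM_{21}=\varepsilon(M_{22}-M_{11}).
\]
By Lemma \ref{inv} the expectation of $G^z_{21}F$ does not change. Hence
\[
\varepsilon\,\E\big[(G^z_{11}-G^z_{22})F\big]=\E\big[G^z_{21}\,dF\big].
\]
All terms are integrable, by \eqref{exch}, Lemma \ref{aver} and the bound $|W^{w'w}_{12}|^2\le W^{w'w'}_{11}W^{ww}_{22}$.

In the complex case keep the coefficient of $\varepsilon$. In the real case use $G^{\bar w}_{21}=\overline{G^w_{21}}$ and $W^{w'w}_{21}=W^{\bar w\bar w'}_{12}$. Now replace the index $2$ by $j$ and average over $j$. Averages of an integrable exchangeable sequence converge in $L^1$, and Lemma \ref{aver} identifies all the limits. In both cases we get
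\[
\E\big[(G^z_{11}-g_z)F\big]=\sum_{w\in\Lambda}\E\Big[W^{wz}_{11}\,\frac{\partial F}{\partial\overline{G^w_{11}}}\Big].
\]
This is the Gaussian integration by parts formula, which characterizes the conditional law in (b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
Take uniform phases $\omega_{z_1},\omega_{z_2}$, independent of each other and of the limit array. In the real case set $\omega_{\bar z}=\bar\omega_z$. By Lemma \ref{nondeg} we may define
\[
a_z=\omega_z(Q^{zz})^{-1/2},\qquad b_z=R(z)a_z,\qquad\Sigma^{zw}=\bar a_za_wQ^{zw}=\bar b_zb_wW^{zw}_{11},
\]
where the last equality is \eqref{WQ}. The phases of $b$ are again uniform and independent of the array. From now on condition on $(\Sigma,g)$. Lemma \ref{two} says that
\begin{equation}\label{rev}
(b_z-za_z)_z\sim\mathcal N(\Sigma)\ \text{ given }a,\qquad(a_z-g_zb_z)_z\sim\mathcal N(\Sigma)\ \text{ given }b .
\end{equation}

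Let $\chi_a$, $\chi_b$ and $e^{-q}$ be the characteristic functions of $a$, $b$ and $\mathcal N(\Sigma)$. Computing the characteristic function of $(a,b)$ in two ways gives
\[
\chi_a(s+\bar zu)e^{-q(u)}=\chi_b(u+\bar gs)e^{-q(s)},
\]
where products are taken coordinatewise. For $s=-\bar zu$ this reads $\chi_b((1-\bar g\bar z)u)=e^{q(\bar zu)-q(u)}$.

Suppose that $zg_z=1$ for some $z$. Then $q(\bar zu)=q(u)$ for all $u$ supported on $\{z,\bar z\}\cap\Lambda$. Iterating gives $q(u)=0$, contrary to $\Sigma^{zz}=1$. So $zg_z\ne1$ for all $z$. It follows that $b$, and hence $(a,b)$, is centered Gaussian.

Fix $z,w\in\Lambda$, and put $V=\E\bar a_za_w$ and $V'=\E\bar b_zb_w$. By \eqref{rev},
\[
V'=\bar zwV+\Sigma^{zw},\qquad V=\bar g_zg_wV'+\Sigma^{zw},\qquad wV=\bar g_zV',\qquad\bar zV=g_wV' .
\]
These equations give $V'-V=wg_w(V'-V)$, so $V'=V$. For $w=z$ we find $g_z=\bar z$ and $V=(1-|z|^2)^{-1}$. For $w\ne z$ we find $(w-z)V=0$, so $V=\Sigma^{zw}=0$. This is the law in the proposition, up to a common factor in each pair $(a_z,b_z)$. It does not depend on the subsequence.
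\end{proof}

We can now finish the proof of Theorem \ref{th1}. By \cite{BCG}, for $|z|>1$ the determinant $\det(1-A/z)$ converges in law to an almost surely nonzero variable, and the spectral radius of $A$ tends to $1$ in probability. Distinct monomials in the expansion of this determinant are orthogonal. Therefore
\[
\E\big|\det(1-A/z)-\det(1-\hat A/z)\big|^2=\sum_{j\ge1}\binom{N-1}{j-1}\frac{j!}{N^j|z|^{2j}}=O(1/N),
\]
and $R(z)\to z$ in probability for $|z|>1$.

The bound on the spectral radius lets us assume that $f$ has compact support. With $\varphi=\Delta f/2\pi$, Green's formula gives
\begin{equation}\label{green}
\mathcal D_N(f)-\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta})\,d\theta=\int\varphi(z)\big(U_N(z)-\log_+|z|\big)\,d^2z .
\end{equation}
It is enough to treat sequences with $\sum1/N<\infty$. For almost every pair of points, the two values of $U_N-\log_+|\cdot|$ converge to independent symmetric variables. Indeed, the limit is zero outside $\D$, and inside $\D$ the pair $(|a_i|,|b_i|)$ is exchangeable.

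Truncate $U_N-\log_+|\cdot|$ at $\pm M$. By dominated convergence, the integral in \eqref{green} then tends to zero in $L^2$. The uniform integrability in Lemma \ref{tails} removes the truncation. \qed

\section{Proof of Theorem \ref{th2}}

In this section $Z$ is standard complex Gaussian, and we delete the last row and column. We shall write $R$ as a ratio of two conditionally Gaussian analytic functions. The link between the Hessenberg form of a Gaussian matrix and such functions is due to Krishnapur and Vir\'ag \cite{KV}. We put
\[
\kappa=\kappa_z=1-|z|^2,\qquad\D_N=\{z:\kappa_z\ge N^{-1/3}\},\qquad k=\lfloor N^{2/5}\rfloor .
\]

We begin with null vectors. Let $Y$ be an $(n-1)\times n$ standard Gaussian matrix and $J=(I_{n-1},0)$. Let $v(u)$ be a unit null vector of $Y-uJ$, and $V(u)=\det(Y-uJ)(Y-uJ)^*$.

Fix $u$. Put $q=v(u)$, with the phase chosen so that $\gamma=q_n\ge0$, and $\sigma=\sqrt{1-\gamma^2}$. Write $e_n=\gamma q+\sigma e'$. Choose orthonormal bases which begin with $q$ in $\mathbb C^n$ and with $Jq/\sigma$ in $\mathbb C^{n-1}$. Then for all $u'$
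\begin{equation}\label{pencil}
Y-u'J=\begin{pmatrix}\sigma(u-u')&r+u'\gamma e'^*\\0&Y'-u'J'\end{pmatrix}.
\end{equation}
Here $r$ is a row, and $J'$ has the same form as $J$, with kernel $e'$. Let $v'$ and $V'$ be the null vector and the determinant for $Y'$, and put $\tau(u')=(r+u'\gamma e'^*)v'(u')$.

\begin{lemma}\label{kr}
Given $q$, the pair $(r,Y')$ has the standard Gaussian law reweighted by $|\tau(u)|^2V'(u)$. The density of $\gamma^2$ on $[0,1]$ is proportional to
\begin{equation}\label{dens}
(1-x)^{n-2}e^{|u|^2x}\pi(x),
\end{equation}
where $\pi$ is a polynomial of degree at most one with nonnegative coefficients. If $m=n-2-|u|^2>0$, then each moment of $m\gamma^2$ is bounded uniformly in $n$ and $u$.
\end{lemma}

\begin{proof}
Parametrize an $(n-1)\times n$ matrix $M$ by its kernel $q$ and its restriction to $q^\perp$. Relative to the uniform measure on $q$, the Jacobian is proportional to $|\det M|_{q^\perp}|^2$. For $M=Y-uJ$ this equals $|\tau(u)|^2V'(u)$, and $\|Yq\|^2=|u|^2(1-\gamma^2)$. This proves the first claim.

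Averaging over $r$ replaces $|\tau(u)|^2$ by $1+|u|^2\gamma^2|e'^*v'(u)|^2$, which gives \eqref{dens}. Since $(1-x)e^x$ decreases, $m\gamma^2$ is stochastically dominated by a Gamma variable with shape $\deg\pi+1$.
\end{proof}

\begin{lemma}\label{edge}
For each $K$, the integral of $\E\big|U_N(z)-\log_+|z|\big|$ over $\{|z|\le K\}\setminus\D_N$ is $O(N^{-1/2})$.
\end{lemma}

\begin{proof}
Let $n=N$ and $u=\sqrt Nz$, and let $Y$ consist of the first $N-1$ rows of $\sqrt NA$. Then $R(z)=z+\xi/(\sqrt N\gamma)$, where $\xi=-\sum_jZ_{Nj}q_j$ is standard Gaussian and independent of $\gamma$. Since $\E\big|\log|1+\varepsilon\xi|\big|\le C|\varepsilon|$, we get
\[
\E\big|U_N(z)-\log|z|\big|\le CN^{-1/2}\,\E\gamma^{-1}.
\]
Omitting $\pi$ from \eqref{dens}, or decreasing $|u|$, can only increase $\E\gamma^{-1}$.

For $|z|^2=1-N^{-1/3}$ the resulting density decreases, and its values at $0$ and $N^{-2/3}$ are comparable. So it is at most $CN^{2/3}$, and $\E\gamma^{-1}\le CN^{1/3}$ for all $z\notin\D_N$. Hence the annulus $|\kappa|\le N^{-1/3}$ contributes $O(N^{-1/2})$.

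For $\kappa<-N^{-1/3}$ the density increases on $[0,c|\kappa|]$. Thus $\E\gamma^{-1}\le C|\kappa|^{-1/2}$, which is integrable in $z$.
\end{proof}

From now on $n=N-k$. Put
\[
\rho(z,w)=\big|\langle v(\sqrt Nz),v(\sqrt Nw)\rangle\big|,\qquad T(z,w)=\sqrt N|z-w|\,\rho(z,w).
\]
The next lemma is an analogue, for null vectors, of the known law of the angle between two eigenvectors; see \cite{BZ}.

\begin{lemma}\label{overlap}
Each moment of $T(z,w)$ is bounded uniformly in $N$ and $z,w\in\D_N$. For every continuous function $H$ on $\overline\D^2$,
\[
\frac N{\pi\log N}\iint_{\D_N^2}H(z,w)\rho(z,w)^2\,d^2z\,d^2w\longrightarrow\int_\D H(z,z)\,d^2z\qquad\text{in }L^2 .
\]
\end{lemma}

\begin{proof}
Use \eqref{pencil} with $u=\sqrt Nz$ and $u'=\sqrt Nw$. We have $v(u')=\alpha q+\beta v'(u')$, where $|\alpha|=\rho(z,w)$ and $\sigma(u'-u)\alpha=\beta\tau(u')$. Also $v_n(u')=\gamma\alpha+\sigma\beta e'^*v'(u')$. Therefore
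\begin{equation}\label{key}
\sigma(u'-u)\alpha=\beta\,rv'(u')+u'\gamma\big(v_n(u')-\gamma\alpha\big)/\sigma .
\end{equation}
By Lemma \ref{kr}, both $\gamma$ and $v_n(u')$ are $O(N^{-1/3})$ in every $L^p$. Since $T\le2\sqrt N$, the event $\gamma>1/2$ is negligible. Off this event the last term in \eqref{key} is $O(N^{-1/6})$ in every $L^p$.

Given $(q,Y')$, the density of $r$ relative to the Gaussian law is at most $C(1+|rv'(u)|)^2$. So $rv'(u')$ has bounded moments, which proves the first claim.

Now keep all points in a compact subset of $\D$, and suppose that $|u-u'|\to\infty$. We claim that $\langle v'(u),v'(u')\rangle\to0$ in probability. Given $q$, the matrix $Y'$ is Gaussian reweighted by $V'(u)(1+|u|^2\gamma^2\gamma'^2)$, where $\gamma'=|e'^*v'(u)|$. Apply \eqref{pencil} to $Y'$ at the same point $u$, and mark the new objects with one more prime. Then $V'(u)=|\tau'(u)|^2V''(u)$.

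Repeating the proof of Lemma \ref{kr}, we see that $r'$ is conditionally Gaussian reweighted by $|\tau'(u)|^4$. Also, $\gamma'^2$ has a density of the form \eqref{dens}, with $n-1$ in place of $n$ and $\deg\pi\le3$. Hence $\tau'(u')$ is tight. The inner product in the claim has modulus at most $|\tau'(u')|/(\sigma'|u-u'|)$, so it tends to zero.

The reweighting of $r$ affects only its component $rv'(u)$. Thus \eqref{key} shows that the conditional law of $T(z,w)^2$ given $(q,Y')$ tends to the exponential law with mean $1$.

Let $z',w'$ be two more points whose distances from $z$ are bounded below. Their null vectors have components along $q$ of order $N^{-1/2}$ in probability. So $T(z',w')$ differs from a function of $(q,Y')$ by a term tending to zero in probability. If also $\sqrt N|z'-w'|\to\infty$, we conclude that
\begin{equation}\label{mom}
\E T(z,w)^2\to1,\qquad\E\,T(z,w)^2T(z',w')^2\to1 .
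\end{equation}

The measures $(\pi\log N)^{-1}\min(N,|z-w|^{-2})\,d^2z\,d^2w$ on $\D_N^2$ converge weakly to Lebesgue measure on the diagonal of $\D^2$. They give vanishing mass to $\{\sqrt N|z-w|\le\log N\}$. So \eqref{mom} and the uniform moment bounds give the convergence of the first two moments of the integral in the lemma.
\end{proof}

Next we put the last $k$ columns of $A$ in Hessenberg form. For $j=N,N-1,\dots,n+1$ in turn, conjugate by a unitary matrix acting on the coordinates $1,\dots,j-1$. Choose it so that the part of the $j$-th column above the diagonal becomes a positive multiple of $e_{j-1}$. This does not change $R$. We keep the letter $A$ for the result, and for $0\le i\le l<k$ we put
\[
\beta_l=A_{N-l-1,N-l},\qquad\alpha_{il}=A_{N-i,N-l}.
\]
All nonzero entries are independent. The variable $N\beta_l^2$ has the Gamma law with shape $N-l-1$. The $\alpha_{il}$ and the entries of the first $n$ columns are Gaussian with variance $1/N$. Let $Y$ be the upper left $(n-1)\times n$ block of $\sqrt NA$.

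Define vectors $p=p(z)$ and $\hat p=\hat p(z)$, indexed by $0,\dots,k$, through the recursion
\begin{equation}\label{rec}
\beta_lp_{l+1}=zp_l-\sum_{i\le l}\alpha_{il}p_i .
\end{equation}
For $p$ we start from $p_0=1$. For $\hat p$ we start from $\hat p_0=0$, $\hat p_1=1$, and use \eqref{rec} for $l\ge1$.

The combination of the rows $N-l$ of $z-A$ with coefficients $p_l$ vanishes in the last $k$ columns. Substitute it for the last row, and do the same for $z-\hat A$ with $\hat p$. Both determinants become block triangular, and we obtain
\begin{equation}\label{ratio}
U_N(z)=\log\beta_0+\log\frac{\|p\|}{\|\hat p\|}+\log|\zeta_z+\mu_z|-\log|\hat\zeta_z+\hat\mu_z| .
\end{equation}
Here, with $v=v(\sqrt Nz)$ and $\Xi_{lj}=-\sqrt NA_{N-l,j}$,
\[
\zeta_z=\sum_{l=0}^k\sum_{j=1}^n\Xi_{lj}\,\frac{p_l}{\|p\|}\,v_j,\qquad\mu_z=\sqrt N\,z\,v_n\,\frac{p_k}{\|p\|},
\]
and $\hat\zeta_z,\hat\mu_z$ are defined in the same way from $\hat p$. The standard Gaussian array $\Xi$, the matrix $Y$ and the family $(\alpha,\beta)$ are independent.

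Let $p^0=(1,z,\dots,z^k)$ and $\hat p^0=(0,1,\dots,z^{k-1})$.

\begin{lemma}\label{coef}
Uniformly in $z\in\D_N$,
\[
\E\frac{|p_k|^2}{\|p\|^2}\le\frac C{N\kappa},\qquad\kappa\,\E\|p-p^0\|^2\le\frac{Ck}{N\kappa},
\]
and the same bounds hold for $\hat p$. Moreover,
\[
\E\Big|\log\frac{\|p\|}{\|\hat p\|}\Big|\le\frac C{\sqrt{N\kappa}}+\frac{Ck\log N}{N\kappa}.
\]
\end{lemma}

\begin{proof}
On $\D_N$ we have $k/N=o(\kappa)$ and $k\kappa\ge\frac12N^{1/15}$. In particular $|z|^k$ is smaller than any power of $1/N$, and we omit terms of that size. Given the previous steps of \eqref{rec}, the mean of $|p_{l+1}|^2$ is at most
\[
(1+2k/N)\Big(|z|^2|p_l|^2+N^{-1}\sum_{i\le l}|p_i|^2\Big).
\]
Dividing by $\sum_{i\le l}|p_i|^2$ and iterating gives the first bound. Summing over $l$ gives $\E\|p\|^2\le C/\kappa$.

Write $p_{l+1}-zp_l=\varepsilon_l=m_lzp_l+\eta_l(p)$, where $m_l=\E\beta_l^{-1}-1=O(k/N)$ and
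\[
\eta_l(p)=(\beta_l^{-1}-\E\beta_l^{-1})zp_l-\beta_l^{-1}\sum_{i\le l}\alpha_{il}p_i .
\]
The random linear functionals $\eta_l$ are independent and centered, and $\E|\eta_l(y)|^2\le C\|y\|^2/N$ for deterministic $y$. The difference $p-p^0$ is the convolution of $\varepsilon$ with the powers of $z$. Its martingale part has mean square at most $Ck/(N\kappa^2)$, and its drift part at most $Ck^2/(N^2\kappa^3)$. This gives the second bound.

Summing the geometric series, we have
\[
\kappa\|p\|^2=1+2\re\sum_l\bar z^{\,l+1}\varepsilon_l+\kappa\|p-p^0\|^2=1+2\re L+O\big(k/(N\kappa)\big)\quad\text{in }L^1,
\]
where $L=\sum_l\bar z^{\,l+1}\eta_l(p^0)$. Indeed, the drift contributes $O(k/(N\kappa))$, and the terms $\eta_l(p-p^0)$ form a martingale with variance at most $Ck/(N^2\kappa^3)$.

We also have $\E|L|^2\le C/(N\kappa^2)\le Ck/(N\kappa)$, and $\kappa\|p\|^2\ge N^{-1/3}$. For $1+y\ge N^{-1/3}$ one has $|\log(1+y)-y|\le C\min(|y|,y^2)\log N$. Hence
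\[
\log(\kappa\|p\|^2)=2\re L+O\big(k\log N/(N\kappa)\big)\quad\text{in }L^1 .
\]
The same holds for $\hat p$, with $\hat L=\sum_l\bar z^{\,l}\eta_l(\hat p^0)$. Since $p^0=e_0+z\hat p^0$,
\[
L-\hat L=\sum_l\bar z^{\,l+1}\eta_l(e_0)-\kappa\hat L .
\]
This has mean square at most $C/(N\kappa)$, which proves the last bound.
\end{proof}

We now evaluate \eqref{green}, discarding terms which are $O(N^{-1/2})$ in probability. By Lemma \ref{edge} we may integrate over $\D_N$ only. The first two terms of \eqref{ratio} can be discarded, because $\beta_0=1+O(N^{-1/2})$ in probability and the last bound of Lemma \ref{coef} has integral $O(N^{-1/2})$.

Condition on $Y$, $\alpha$ and $\beta$, and write $\E'$ for the conditional expectation. Then $\zeta$ and $\hat\zeta$ are jointly Gaussian with unit variances. All their correlations between the points $z$ and $w$ have modulus at most $\rho(z,w)$.

First we remove the shifts. The variable $h_z=\log|\zeta_z+\mu_z|-\log|\zeta_z|$ satisfies $|\E'h_z|\le|\mu_z|^2$ and $\E'h_z^2\le C|\mu_z|^{3/2}$. Lemmas \ref{kr} and \ref{coef} give $\E|\mu_z|^2\le C/(N\kappa_z^2)$. So $\E'\int\varphi h$ is $O(N^{-2/3})$ in $L^1$.

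By Gebelein's inequality, the conditional correlation of $h_z$ and $h_w$ is at most $\rho(z,w)$. By H\"older's inequality and Lemma \ref{overlap}, the mean of the conditional variance of $\int\varphi h$ is therefore at most
\[
C\iint\E\big[\rho(z,w)|\mu_z\mu_w|^{3/4}\big]\le CN^{-5/4}\iint_{\D^2}\frac{d^2z\,d^2w}{|z-w|(\kappa_z\kappa_w)^{3/4}}=O(N^{-5/4}).
\]
Thus $\mu$ can be omitted, and so can $\hat\mu$.

Next we expand in Wiener chaos, as in \cite{ST}:
\[
\log|\zeta|=\mathrm{const}+\tfrac12(|\zeta|^2-1)+\psi(\zeta),
\]
where $\psi$ contains only terms of order at least four. The conditional covariance of $\psi(\zeta_z)$ and $\psi(\zeta_w)$ is at most $C\rho(z,w)^4$. By Lemma \ref{overlap} and the bound $\rho\le1$, we have $\E\iint\rho^4=O(1/N)$. So $\psi$ can be omitted too. What remains of \eqref{green} is
\[
\frac12\int_{\D_N}\varphi(z)\big(|\zeta_z|^2-|\hat\zeta_z|^2\big)\,d^2z .
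\]

This is a Hermitian form in $\Xi$ with a traceless matrix $\mathcal T$. Its conditional law is that of $\sum_i\theta_i(E_i-1)$, where $\theta_i$ are the eigenvalues of $\mathcal T$ and $E_i$ are independent exponential variables with mean $1$. Let $\Pi_z$ and $\hat\Pi_z$ be the projections onto $p(z)$ and $\hat p(z)$. Then
\[
\tr\mathcal T^2=\frac14\iint_{\D_N^2}\varphi(z)\varphi(w)\,\rho(z,w)^2\,\tr\big[(\Pi_z-\hat\Pi_z)(\Pi_w-\hat\Pi_w)\big]\,d^2z\,d^2w .
\]
The trace under the integral is independent of $Y$. By Lemma \ref{coef} it converges in $L^1$, uniformly on $\D_N^2$, to
\[
\frac{\kappa_z\kappa_w}{|1-z\bar w|^2}\,(\kappa_z+\kappa_w).
\]
This function is continuous on $\overline\D^2$ and equals $2\kappa_z$ on the diagonal. Lemma \ref{overlap} now gives
\[
\frac N{\log N}\tr\mathcal T^2\longrightarrow\frac\pi2\int_\D\kappa_z\,\varphi(z)^2\,d^2z=\frac1{8\pi}\int_\D(1-|z|^2)(\Delta f)^2\,d^2z
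\]
in probability. By H\"older's inequality, the same lemma gives
\[
\E\tr\mathcal T^4\le\frac C{N^2}\int_{\D^4}\frac{d^2z_1\,d^2z_2\,d^2z_3\,d^2z_4}{|z_1-z_2||z_2-z_3||z_3-z_4||z_4-z_1|}=O(N^{-2}).
\]
This is $o((\log N/N)^2)$, so Lyapunov's central limit theorem applies conditionally. Theorem \ref{th2} follows. \qed

\section{Connection with the circular law}

The corner of $A$ of size $tN$ is a rescaled matrix of the same kind. For it, the limit in Theorem \ref{th1} is the uniform measure on the circle of radius $\sqrt t$. The integral of these measures over $0\le t\le1$ is the circular law. In this sense Theorem \ref{th1} is the circular law differentiated with respect to the size of the matrix.

In the Hermitian case, the arcsine law $\nu$ in \eqref{herm} and the semicircle law $\mu$ are related by the Markov--Krein correspondence \cite{Ker,Buf}:
\[
\int\frac{d\mu(x)}{z-x}=\exp\Big(-\int\log(z-x)\,d\nu(x)\Big).
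\]
For the circular law and the uniform measure on the circle, this identity holds outside the disc, where both sides equal $1/z$. Inside the disc it fails: the left side is $\bar z$, while the right side has modulus $1$. The next statement explains why.

\begin{proposition}
Assume \eqref{ass}, and let $\xi,\xi'$ be independent standard complex Gaussian variables. For every bounded continuous function $h$ on $\D\times\mathbb C$,
\[
\int_\D h\Big(z,\frac1{R(z)}\Big)\,d^2z\longrightarrow\int_\D\E\,h\Big(z,\ \bar z+\sqrt{1-|z|^2}\,\frac\xi{\xi'}\Big)\,d^2z\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
It suffices to treat sequences with $\sum1/N<\infty$. In Proposition \ref{main} write $a_i=\bar z_ib_i+\sqrt{1-|z_i|^2}\,\xi_i$, with $\xi_i$ independent of $b_i$. That proposition then gives the convergence of the first two moments of the integral.
\end{proof}

So inside the disc the function $1/R$ keeps oscillating as $N\to\infty$. The arithmetic mean of its limiting distribution is $\bar z$, the Stieltjes transform of the circular law. The geometric mean of its modulus is $1$, in agreement with the limit shape. The squared scale $1-|z|^2$ of the oscillations is the weight in Theorem \ref{th2}. The same function governs the eigenvalue condition numbers of a Gaussian matrix \cite{CM,BD}.

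\end{document}
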